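# TT-cross interpolation for quotients of tensor trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TT-cross formula of Oseledets and Tyrtyshnikov recovers a tensor with $d$ modes of size $n$ and compression ranks $r$ from $O(dnr^2)$ suitably placed entries. We extend it to entrywise quotients $P/Q$, where $P$ and $Q$ have compression ranks at most $r$ and $\rho$ and $Q$ has no zeros. The ranks of such a quotient can be exponential in $d$ already for $r=\rho=2$.

We prove that every such quotient is recovered from a suitable TT-cross by solving linear systems. For fixed $\rho$ the cross has $O(dnr^{\rho+1})$ entries, and $\rho=1$ gives the original formula. A second construction uses only $O(dn(r^2+\rho^2)\log(r+\rho))$ suitably chosen entries. Its cost is polynomial in $d$, but we obtain no polynomial bound on this cost in $n$ and the ranks. For quotients of coprime polynomials of degree less than $n$ in each variable, we compute both trains in polynomial time from fewer than $2dn\max(r,\rho)^2$ values on a generic cross. All results concern exact data and exact arithmetic.

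*AMS classification:* 15A69, 41A20, 65D05

*Keywords:* Tensor trains; Cross interpolation; Skeleton decomposition; Rational interpolation; Curse of dimensionality

## 1. Introduction

An array $A(i_1,\dots,i_d)$ with $n$ values of each index has $n^d$ entries. For large $d$ it can be recovered from a few of them only if it has some structure. A widely used structure is the tensor train (TT)

$$A(i_1,\dots,i_d)=G_1(i_1)G_2(i_2)\cdots G_d(i_d),$$

where the carriages $G_k(i_k)$ are $r_{k-1}\times r_k$ matrices and $r_0=r_d=1$. The smallest possible $r_k$, called the compression ranks, are the ranks of the unfolding matrices

$$A_k=[A(i_1\dots i_k;\,i_{k+1}\dots i_d)].$$

Oseledets and Tyrtyshnikov [14, Theorem 3.1] showed how to build the train from entries. Suppose that row sets $I_k$, nested from the left, and column sets $J_k$ select nonsingular $r_k\times r_k$ submatrices $\widehat A_k$ of the unfoldings. With $C_k(i_k)=A(I_{k-1},i_k,J_k)$, their formula is

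$$A(i_1,\dots,i_d)=C_1(i_1)\widehat A_1^{-1}C_2(i_2)\widehat A_2^{-1}\cdots\widehat A_{d-1}^{-1}C_d(i_d). \tag{1}$$

It uses at most $dnr^2$ entries when all $r_k\le r$.

Savostyanov [17] showed that with sets nested on both sides, (1) uses exactly as many entries as the format has parameters. Error estimates for approximately low-rank tensors, also without nestedness, are given in [15–17]. Sampling methods exist for tree and ring formats [2,9]. Exact reconstruction has also been studied in the language of automata and branching programs, see [3] and the recent paper [8]. These methods rely on unfoldings of small rank. Within that class, the entry count of [17] cannot be improved.

Division leads out of this class. The Hilbert tensor $1/(i_1+\dots+i_d)$, a test example in [14], is a quotient of trains of ranks 1 and 2. A posterior probability in a hidden Markov model with $m$ states is a quotient of two trains of ranks at most $m$. Another example is the continued fraction

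$$A(i_1,\dots,i_d)=\cfrac{1}{i_1+\cfrac{1}{i_2+\dots+\cfrac{1}{i_d}}},\qquad 1\le i_k\le n. \tag{2}$$

Its numerator and denominator are entries of a product of $2\times2$ matrices, so both have compression ranks at most 2.

The ranks of (2) itself are exponentially large. Let $p'/q'$ and $p/q$ be the convergents of orders $k-1$ and $k$, and let $w=i_{k+1}+1/(i_{k+2}+\cdots)$. Then

$$A=\frac pq\pm\frac{1}{q^2\,(w+q'/q)}.$$

Distinct columns of $A_k$ give distinct $w$. Distinct rows give distinct $q'/q$, since this number is the continued fraction of $i_k,\dots,i_1$. Thus $A_k$ is a rank-one matrix plus a row-scaled Cauchy matrix, and its rank is at least $n^{\min(k,d-k)}-1$. Passing to $1/A$ does not help, because $1/A-i_1$ is again of the form (2).

The contribution of this paper is an extension of the interpolation theorem to all entrywise quotients $A=P/Q$ with $Q$ nowhere zero. Let the compression ranks of $P$ and $Q$ be at most $r$ and $\rho$. Only entries of $A$ are read.

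* Theorem 3.1 gives an explicit interpolation formula on a TT-cross with $O(dnr^{\rho+1})$ entries for fixed $\rho$. For $\rho=1$ it is (1). It needs no genericity and no smoothness in the indices. It recovers (2) from at most $112\,d(n+1)$ entries, whereas (1) needs exponentially many.
* Theorem 4.1 lowers the count to $O(dn(r^2+\rho^2)\log(r+\rho))$ for all $r$ and $\rho$. For large $d$ this is optimal up to the logarithm among piecewise rational recovery rules. The recovery cost is polynomial in $d$, with a large constant depending on $n,r,\rho$.
* Theorem 5.1 treats coprime polynomials $P,Q$ of degree less than $n$ in each variable. Almost every cross of a simple shape works, and both trains are computed in polynomial time.

As in [14, Theorem 3.1], the first two results take the sampling positions as given, and we prove that suitable positions always exist. They cannot be found cheaply for every tensor, as a tensor with a single nonzero entry shows.

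The closest earlier work on quotients that we know assumes polynomial dependence on the variables. Kaltofen and Trager [7] separate the numerator and denominator of a black-box rational function by univariate interpolation along lines. Combining this with (1) takes $O(d^2n^2\max(r,\rho)^2)$ evaluations, and Theorem 5.1 saves a factor of order $dn$. The multivariate Loewner method [1] assembles univariate solutions into a full tensor of coefficients. Neither applies to the general arrays of Theorems 3.1 and 4.1.

Several ingredients come from other subjects. Eliminating a hidden vector by a determinant is the device behind the Grassmann tensors of multiview geometry [5]. Linearizing relations among columns by tensor powers is used in nonlinear matrix completion [13]. Section 4 uses the halving method [10] and its conversion into sample compression [4].

We work over $\mathbb C$, assume $A\ne0$, and take all mode sizes to be at most $n$. The entrywise product is denoted by $\circ$. A *form* is a homogeneous polynomial. A form of degree $s$ in a vector $a$ is a linear functional of $a^{\otimes s}$, and $a^{\otimes0}=1$.

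## 2. Skeleton decomposition of a quotient of matrices

Let $A$ have rows $x\in X$ and columns $y\in Y$; these sets may be infinite. We say that $A$ has *type* $(r,\rho)$ if

$$A(x,y)=\frac{P(x,y)}{Q(x,y)},\qquad \operatorname{rank}P\le r,\quad \operatorname{rank}Q\le\rho,$$

and $Q$ has no zero entries. Fix such a representation. Let $\mathcal P$ and $\mathcal Q$ be the column spaces of $P$ and $Q$, and let $\mathcal{PQ}$ be the span of all $p\circ q$ with $p\in\mathcal P$, $q\in\mathcal Q$.

A finite set $I\subset X$ is *separating* if no nonzero vector of $\mathcal{PQ}$ vanishes on $I$. Since $\dim\mathcal{PQ}\le r\rho$, there is a separating set with $|I|\le r\rho$. Fix a separating set and write $a_y=A(I,y)$.

With each column we associate a space and an integer,

$$K_y=\mathcal P+A(\cdot,y)\circ\mathcal Q,\qquad t(y)=\dim K_y-\dim\mathcal P.$$

We call $t(y)$ the *level* of $y$. The nonzero vector $Q(\cdot,y)\in\mathcal Q$ satisfies $A(\cdot,y)\circ Q(\cdot,y)\in\mathcal P$, so $0\le t(y)\le\rho-1$. Moreover, $Q(\cdot,y)\circ K_y\subset\mathcal{PQ}$. As $Q$ has no zeros, it follows that

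$$\text{restriction to } I \text{ is injective on } K_y \text{ for every } y. \tag{3}$$

The next lemma shows that levels are detected by forms in $a_y$, and that on each level the entries are rational in $a_y$.

**Lemma 2.1.** *Let $y_0$ be a column of level $t$.*

*(a) For each $0\le s<t$ there is a form $F$ of degree $s+1$ such that $F(a_{y_0})\ne0$ and $F(a_y)=0$ for all $y$ of level at most $s$.*

*(b) For each row $x$ there are forms $G,H$ of degrees $t+1,t$ such that $H(a_{y_0})\neq0$ and*

$$H(a_y)A(x,y)=G(a_y)\quad\text{for all } y \text{ of level at most } t.$$

**Proof.** Let $p_1,\dots,p_m$ be a basis of $\mathcal P$. Choose $q_1,\dots,q_t\in\mathcal Q$ so that the vectors $A(\cdot,y_0)\circ q_j$ complete it to a basis of $K_{y_0}$. For $z\in\mathbb C^I$, consider the matrix with rows indexed by $I$ and columns

$$p_1,\dots,p_m,\ z\circ q_1,\dots,z\circ q_t. \tag{4}$$

By (3), it has full column rank at $z=a_{y_0}$.

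For (a), take a maximal minor $F(z)$ of the first $m+s+1$ columns that is nonzero at $a_{y_0}$. It is a form of degree $s+1$. At $z=a_y$ these columns are restrictions of vectors of $K_y$, so they are dependent when $t(y)\le s$.

For (b), choose $m+t$ rows of (4) whose determinant $\Delta$ at $z=a_{y_0}$ is nonzero. Append the column $z\circ Q(\cdot,y_0)$. Append also the row $x$, using a new variable $c$ for the value of $z$ in this row, even if $x\in I$. The resulting determinant is homogeneous of degree $t+1$ in $(z,c)$ and affine in $c$. Write it as $cH(z)-G(z)$.

At $(z,c)=(a_y,A(x,y))$, the columns come from $m+t+1$ vectors of $K_y$. Hence the determinant vanishes when $t(y)\le t$.

Now put $z=a_{y_0}$ and leave $c$ free. Subtract from the last column the combination of $p_1,\dots,p_m$ that equals $P(\cdot,y_0)$. Only the last entry of this column survives, and the determinant becomes

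$$\Delta\,Q(x,y_0)\,\bigl(c-A(x,y_0)\bigr).$$

Thus $H(a_{y_0})=\Delta\,Q(x,y_0)\ne0$. □

These forms depend on the unknown $P$ and $Q$. A few sampled columns let us use them without computing them.

Let $Y^t$ be the set of columns of level $t$. A finite subset $J^t\subset Y^t$ is *spanning* if the vectors

$$a_y^{\otimes(t+1)}\otimes Q(\cdot,y) \tag{5}$$

have the same span for $y\in J^t$ as for $y\in Y^t$. The vectors (5) lie in a space of dimension at most $\rho\binom{|I|+t}{t+1}$. So, if $|I|\le r\rho$, spanning sets can be chosen such that $J=J^0\cup\dots\cup J^{\rho-1}$ satisfies

$$|J|\le\rho\sum_{t=0}^{\rho-1}\binom{r\rho+t}{t+1}=\rho(B-1),\qquad B:=\binom{r\rho+\rho}{\rho}\le\bigl(e(r+1)\bigr)^\rho. \tag{6}$$

The partition of $J$ is regarded as part of the index set.

The intersection matrix $\widehat A=A(I,J)$ has columns $a_j$, $j\in J$. Given $a\in\mathbb C^I$ and $b\in\mathbb C^J$, consider for $t=0,\dots,\rho-1$ the linear system

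$$\sum_{j\in J^t}\lambda_j\,a_j^{\otimes(t+1)}=a^{\otimes(t+1)},\qquad
\sum_{j\in J^t}\lambda_j\,b_j\,a_j^{\otimes t}=c\,a^{\otimes t} \tag{7}$$

in the unknowns $\lambda_j$ and $c$.

**Theorem 2.1.** *Let $A$ have type $(r,\rho)$, let $I$ be separating, and let all $J^t$ be spanning. For any $x,y$, put $a=A(I,y)$ and $b=A(x,J)$. Then the smallest $t$ for which (7) is solvable is $t(y)$, and every solution for this $t$ has $c=A(x,y)$.*

**Proof.** For $s<t(y)$, apply the form $F$ of Lemma 2.1(a), with $y_0=y$, to the first equation of the system with index $s$. The left side gives zero and the right side does not. So this system has no solution.

Let $t=t(y)$, and take $G,H$ from Lemma 2.1(b). Applying them to the two equations of (7) gives, for any solution,

$$cH(a)=\sum_j\lambda_jA(x,j)H(a_j)=\sum_j\lambda_jG(a_j)=G(a)=A(x,y)H(a).$$

Since $H(a)\ne0$, we obtain $c=A(x,y)$.

It remains to prove solvability. It suffices to show that every linear functional that vanishes on the pairs

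$$\bigl(a_j^{\otimes(t+1)},\,A(x,j)\,a_j^{\otimes t}\bigr),\qquad j\in J^t,$$

also vanishes on the pair with $j=y$. The value of such a functional is $G'(a_j)+A(x,j)H'(a_j)$ for some forms $G',H'$ of degrees $t+1,t$.

By (3), restriction to $I$ is injective on $\mathcal P$. Hence $P(x,\cdot)=\sum_{\alpha\in I}\gamma_\alpha P(\alpha,\cdot)$ for some numbers $\gamma_\alpha$. For every column $j\in Y$ we therefore have

$$Q(x,j)\bigl[G'(a_j)+A(x,j)H'(a_j)\bigr]
=G'(a_j)Q(x,j)+H'(a_j)\sum_{\alpha\in I}\gamma_\alpha\,a_j(\alpha)\,Q(\alpha,j).$$

The right side is a fixed linear functional of the vector (5) for the column $j$. It vanishes on $J^t$, hence on all of $Y^t$. Division by $Q(x,y)\ne0$ completes the proof. □

Denote the value $c$ given by this rule by $\operatorname{Sk}(b,\widehat A,a)$. The theorem reads

$$A(x,y)=\operatorname{Sk}\bigl(A(x,J),\widehat A,A(I,y)\bigr). \tag{8}$$

For $\rho=1$ we may take $Q=1$ and $P=A$, and all levels are zero. Sets $I,J$ of size $\operatorname{rank}A$ are then separating and spanning precisely when $\widehat A$ is nonsingular. The system (7) becomes $\widehat A\lambda=a$, $c=b\lambda$, so (8) is the usual skeleton decomposition.

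## 3. Skeleton decomposition of a quotient of tensors

### 3.1. The interpolation formula

Assume that every unfolding $A_k$ has type $(r,\rho)$. This holds for a quotient of two trains, but the numerators and denominators for different $k$ need not be related. Choose a separating set $I_k$ and spanning sets $J_k^t$ for each $A_k$. Let $J_k$ be the union of the $J_k^t$, and let $I_0$ and $J_d$ consist of the empty multi-index. The data are

$$\widehat A_k=A(I_k,J_k),\qquad C_k(\alpha,i_k,\beta)=A(\alpha,i_k,\beta),\quad \alpha\in I_{k-1},\ \beta\in J_k.$$

Fix a position $(i_1,\dots,i_d)$ and consider the short vectors

$$v_k=A(I_k;\,i_{k+1}\dots i_d),\qquad k=0,\dots,d-1.$$

The vector $v_{d-1}$ is part of $C_d$, and $v_0$ is the required entry.

The component $v_{k-1}(\alpha)$ is the entry of $A_k$ in row $(\alpha,i_k)$ and column $(i_{k+1},\dots,i_d)$. The restriction of this row to $J_k$ is contained in $C_k$. The restriction of this column to $I_k$ is $v_k$. So (8) computes $v_{k-1}$ from $v_k$.

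The data contain at most $d(n+1)\max_k|I_k|\max_k|J_k|$ entries. With the sizes in (6), each system (7) has at most $B$ distinct equations and at most $\rho B$ unknowns. One step involves at most $r\rho^2$ such systems. This establishes the following result.

**Theorem 3.1.** *Let every unfolding of a tensor $A$ have type $(r,\rho)$, and let $I_k$ be separating and $J_k^t$ spanning for $A_k$. Then every entry is given by*

$$\begin{aligned}
v_{d-1}(\alpha)&=C_d(\alpha,i_d),\\
v_{k-1}(\alpha)&=\operatorname{Sk}\bigl(C_k(\alpha,i_k,\cdot),\widehat A_k,v_k\bigr),\qquad k=d-1,\dots,1,\\
A(i_1,\dots,i_d)&=v_0.
\end{aligned} \tag{9}$$

*Such index sets always exist and can be chosen so that the formula uses at most*

$$d(n+1)\,r\rho^2(B-1),\qquad B=\binom{r\rho+\rho}{\rho},$$

*entries of $A$. One evaluation of (9) then takes $dB^{O(1)}$ operations.*

For $\rho=1$ and nonsingular intersection matrices, the recurrence is $v_{k-1}=C_k(i_k)\widehat A_k^{-1}v_k$, which is (1). For $r=\rho=2$ we have $B=15$, which gives the count stated for the continued fraction. If $A$ has no zeros, passing to $1/A$ exchanges the roles of $r$ and $\rho$.

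### 3.2. Choosing the index sets

Suppose that $A=P/Q$ for two trains, and let $\mathcal P_k,\mathcal Q_k$ be the column spaces of their unfoldings. Then

$$\mathcal P_k\mathcal Q_k\subset(\mathcal P_{k-1}\mathcal Q_{k-1})\otimes\mathbb C^{n_k}.$$

If $I_{k-1}$ is separating, so is $I_{k-1}\times\{1,\dots,n_k\}$, and $I_k$ can be chosen inside it. The sets are then nested from the left, and $\widehat A_k$ is part of $C_k$. The factor $n+1$ in the count becomes $n$. For $\rho=1$ we recover the bound $dnr^2$ of [14].

For analytic functions, random sets suffice and levels need not be known.

**Corollary 3.1.** *Let $A=P/Q$, where $P$ and $Q$ are real-analytic on $(0,1)^d$, their unfoldings have ranks at most $r$ and $\rho$, and $Q$ has no zeros. Draw $r\rho$ points for $I_k$ and $\rho B$ points for $J_k$, independently and uniformly. Use $J_k$ in place of every $J_k^t$, and take $c$ from any of the systems (7) that determines it uniquely. With probability one, (9) returns $A$ at almost every point of the cube.*

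**Proof.** A nonzero analytic function vanishes only on a null set. Hence the values of an analytic map at $m$ random points almost surely span its whole range, provided that the range spans at most $m$ dimensions. Almost surely, therefore, $I_k$ is separating, and for every $t<\rho$ the vectors (5) with $y\in J_k$ span those for all $y$. The solvability argument in Theorem 2.1 shows that the true value of $c$ occurs in a solution of each system.

By (3), $\dim K_y$ is the rank of a finite matrix depending analytically on $y$. So the level equals its maximum $t^*$ outside a null set. For a column of level $t^*$, the relation in Lemma 2.1(b) holds on all columns. The system with $t=t^*$ therefore determines $c$ uniquely. It remains to exclude one null set for each $k$. □

## 4. Recovery from a nearly minimal number of entries

The exponential dependence on $\rho$ in Theorem 3.1 comes from linearization. It can be removed from the entry count by working with the parameters of the trains directly. We keep a set of candidate parameters and store an entry only if doing so shrinks this set by a constant factor. Size is measured by a Hilbert function.

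Fix integers $N,\delta\ge1$. For $\Theta\subset\mathbb C^N$, let $h_j(\Theta)$ be the dimension of the space of polynomials of degree at most $j$ restricted to $\Theta$. Put $L=(2N+1)\delta$ and $h=h_L$. The growth inequality in the next proof is classical; see [12] for related uses of Hilbert functions.

**Lemma 4.1.** *Let $\Theta',\Theta''\subset\Theta$. Suppose that a family of polynomials of degree at most $\delta$ vanishes on $\Theta'$ and has no common zero in $\Theta''$. Then*

$$\min\{h(\Theta'),h(\Theta'')\}\le\tfrac23\,h(\Theta).$$

**Proof.** We may assume that $\Theta''$ is nonempty. Choose a finite $Z\subset\Theta''$ with $h_{L-\delta}(Z)=h_{L-\delta}(\Theta'')$. Some linear combination $\varphi$ of the family has no zero in $Z$. The multiples of $\varphi$ by polynomials of degree at most $L-\delta$ vanish on $\Theta'$, and on $Z$ they form a space of dimension $h_{L-\delta}(Z)$. Thus

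$$h(\Theta)\ge h(\Theta')+h_{L-\delta}(\Theta''). \tag{10}$$

Write $h_j=h_j(\Theta'')$. For a graded monomial order, $h_j$ counts the standard monomials of degree at most $j$, and divisors of standard monomials are standard. Add a slack exponent to encode these monomials by vectors $e\in\mathbb N^{N+1}$ with sum $j$.

Lowering a positive coordinate $e_i$ by one gives a vector $e'$ counted by $h_{j-1}$. Sum the weights $e_i=e_i'+1$ over all such pairs $(e,i)$. This gives

$$jh_j\le(j+N)h_{j-1}.$$

For $j>L-\delta=2N\delta$, it follows that $h_{j-1}\ge(1-\frac1{2\delta})h_j$. After $\delta$ steps we have $h_{L-\delta}\ge h_L/2$. Now (10) gives $h(\Theta)\ge h(\Theta')+h(\Theta'')/2$, and the claim follows. □

**Theorem 4.1.** *There is a fixed recovery algorithm with the following property. Let $A=P/Q$, where $P$ and $Q$ have compression ranks at most $r$ and $\rho$ and $Q$ has no zeros. Then there is a list of at most*

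$$\tfrac52\,d(n+3)(r^2+\rho^2)\ln\bigl(14(r+\rho)\bigr)$$

*entries of $A$ from which the algorithm, given the mode sizes and $r,\rho$, recovers every entry. Each listed entry comes with its position, a block number at most $d$, and an integer label between $0$ and $r+\rho$. After $O(d^2)$ operations of preprocessing, any entry takes $O(d)$ operations. The constants in these two operation counts depend on $n,r,\rho$.*

**Proof.** Write $P=P_1(i_1)\cdots P_d(i_d)$ and $Q=Q_1(i_1)\cdots Q_d(i_d)$, using minimal decompositions padded with zeros to inner sizes $r$ and $\rho$. Put $g=\min(r,\rho)$. Divide the modes into consecutive blocks of length $g$, the last one possibly shorter. At each cut $k$ between blocks choose a separating set $I_k$ with $|I_k|\le r\rho$. The set $I_0$ consists of the empty multi-index.

For the block of modes $l+1,\dots,k$ we shall construct a rule that computes $A(x,y)$ from $x$ and $a=A(I_k,y)$. Here $x=(\alpha,i_{l+1},\dots,i_k)$ with $\alpha\in I_l$, and $y$ is any column of $A_k$. In the last block, $y$ and $a$ are absent. Composing these rules from right to left, as in (9), gives any entry of $A$.

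*Models.* A model for the block consists of

* matrices $\widetilde P_j(i),\widetilde Q_j(i)$ for $l<j\le k$, of the same sizes as the true carriages;
* row vectors $p_\alpha\in\mathbb C^r$, $q_\alpha\in\mathbb C^\rho$ for $\alpha\in I_l$ if $l>0$, and likewise for $\alpha\in I_k$ if $k<d$.

For $l=0$ put $p_\alpha=q_\alpha=1$. A model is thus a point of $\mathbb C^N$, where $N$ depends on the block. For $x$ as above define

$$\widetilde p_x=p_\alpha\widetilde P_{l+1}(i_{l+1})\cdots\widetilde P_k(i_k),\qquad
\widetilde q_x=q_\alpha\widetilde Q_{l+1}(i_{l+1})\cdots\widetilde Q_k(i_k).$$

Let $M(a)$ be the matrix with rows $(p_\beta,\,a(\beta)q_\beta)$, $\beta\in I_k$. In the last block let it be the single row $(1,1)$.

We say that a model *answers* $(\tau,c)$ to the query $(x,a)$ if $M(a)$ has rank $\tau$ and its row space contains $(\widetilde p_x,c\widetilde q_x)$ but not $(0,\widetilde q_x)$. In that case the row space does not contain $(\widetilde p_x,c'\widetilde q_x)$ for any $c'\ne c$.

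*The true model.* Take the true carriages, and let $p_\alpha,q_\alpha$ be their partial products along the prefix $\alpha$. We claim that this model answers $(\tau,A(x,y))$, for some $\tau$, to the query $(x,A(I_k,y))$.

For the last block this is immediate, since $\widetilde p_x=P(x)$ and $\widetilde q_x=Q(x)\ne0$. Otherwise, form the matrix with rows $(p_\beta,A(\beta,y)q_\beta)$ for all prefixes $\beta$ of length $k$. By minimality of the decompositions, its columns lie in $K_y$. By (3), its rows indexed by $I_k$ span all its rows, including row $x$.

Let $V,W$ be the products of the remaining carriages of $P,Q$ along $y$. All rows of this matrix annihilate the column vector $(V,-W)$. The row $(0,\widetilde q_x)$ maps it to $-Q(x,y)\ne0$, so this row is outside the row space. The claim is proved.

*Different answers.* Fix a query and a nonempty set $\Theta$ of models. Let $\Theta^{\tau,c}$ be the subset that answers $(\tau,c)$. Take two different answers $(\tau,c)$ and $(\tau',c')$ with $\tau\le\tau'$, and append the row $(\widetilde p_x,c\widetilde q_x)$ to $M(a)$.

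The enlarged matrix has rank $\tau$ on $\Theta^{\tau,c}$ and rank at least $\tau+1$ on $\Theta^{\tau',c'}$. Its minors of order $\tau+1$ therefore vanish on the first set and have no common zero in the second.

The matrix has at most $r+\rho$ columns. Its last row has degree at most $g+1$ in the model, and the other rows have degree at most one. So Lemma 4.1 applies with $\delta=r+\rho+g$. Consequently, at most one answer satisfies

$$h(\Theta^{\tau,c})>\tfrac23\,h(\Theta). \tag{11}$$

If there is such an answer, we call it the *prediction* of $\Theta$.

*Selecting the entries.* Start with $\Theta=\mathbb C^N$. Suppose that for some query $(x,A(I_k,y))$ the answer $(\tau,A(x,y))$ of the true model is not predicted. Add the entry $A(x,y)$ to the list with label $\tau$, and replace $\Theta$ by $\Theta^{\tau,A(x,y)}$.

This multiplies $h(\Theta)$ by at most $2/3$. The true model remains in $\Theta$, so $h(\Theta)\ge1$. Hence the process stops, and then all these queries are predicted correctly. Since $L\le3N\delta$ and $3\delta+1\le5(r+\rho)$, the number of steps is at most

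$$\log_{3/2}\binom{L+N}{N}\le N\log_{3/2}\bigl(e(3\delta+1)\bigr)\le\tfrac52N\ln\bigl(14(r+\rho)\bigr).$$

There are at most $d/g$ cuts between blocks, and each belongs to two blocks. The sum of $N$ over the blocks is thus at most

$$dn(r^2+\rho^2)+\frac{2d}{g}\,r\rho(r+\rho)\le d(n+3)(r^2+\rho^2).$$

This gives the stated number of entries.

*Recovery.* Process the blocks from right to left. For a listed position $(x,y)$, the vector $A(I_k,y)$ is computed by the rules for the later blocks. The list therefore determines the final set $\Theta$ of the current block, and (11) defines its rule.

To bound the cost, fix the shape of the block, the labels, and the local indices $x$ of the listed entries and of the query. Identify each $\alpha$ with its number in $I_l$. For given $n,r,\rho$ there are finitely many such choices. For each of them, the predicted $c$ is a function of a bounded number of complex values.

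This function is first-order definable over $\mathbb C$. Indeed, $h(\Theta)\ge m$ says that there are $m$ points of $\Theta$ at which the monomials of degree at most $L$ give a matrix of rank $m$. By effective quantifier elimination for algebraically closed fields, a definable function in characteristic zero is rational on each of finitely many pieces, described by polynomial equations and inequations [11, Section 3.2].

One prediction thus takes a number of arithmetic operations and zero tests that depends only on $n,r,\rho$. An entry needs $O(d)$ predictions. Preprocessing needs $O(d)$ predictions for each of the $O(d)$ listed entries. □

The entry count is close to the best possible. Consider any recovery rule that is piecewise rational in $M$ values and has finitely many choices of positions and labels. Its outputs form a set of dimension at most $M$.

Let all mode sizes equal $n\ge2$, and put $m=\max(r,\rho)$. The tensors with compression ranks $r_k=\min(m,n^k,n^{d-k})$ form a set of dimension [6]

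$$1+\sum_{k=1}^d r_k(nr_{k-1}-r_k)\ \ge\ (d-2\lceil\log_2m\rceil)(n-1)m^2.$$

Our class contains either these tensors or the reciprocals of those among them that have no zeros. For $d\ge4\lceil\log_2m\rceil$ we conclude that $M\ge dn(r^2+\rho^2)/8$.

## 5. Application to rational functions of many variables

Sections 3 and 4 produce a procedure for evaluating $A$, but not the trains $P$ and $Q$. When the dependence on each variable is polynomial, the trains can be computed, at a cost polynomial in all parameters.

Let $f=P/Q$, where $P,Q$ are nonzero coprime polynomials of degree less than $n$ in each of $x_1,\dots,x_d$. Assume that their coefficient tensors have compression ranks at most $m$.

On a line parallel to a coordinate axis, univariate interpolation generically gives $P$ and $Q$ up to a common scalar. The task is to make these scalars agree without further samples. For this we use a cross whose lines form a connected set.

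Choose points $y_1,\dots,y_m,z_1,\dots,z_m\in\mathbb C^d$ and put

$$w_k^{\alpha\beta}=(y_{\alpha,1},\dots,y_{\alpha,k},z_{\beta,k+1},\dots,z_{\beta,d}),\qquad 0\le k\le d.$$

For $1\le k\le d$, let $\ell_k^{\alpha\beta}$ be the line in direction $k$ through $w_k^{\alpha\beta}$. It also contains $w_{k-1}^{\alpha\beta}$. For fixed $\alpha,\beta$, these $d$ lines form a path from $z_\beta$ to $y_\alpha$.

**Algorithm 1.** TT-cross interpolation of a rational function

**Require:** a procedure for $f$, the points $y_\alpha,z_\beta$, and nodes $\xi_1,\dots,\xi_{2n-1}$.

**Ensure:** TT decompositions of $P$ and $Q$, up to a common scalar.

1. On each line $\ell_k^{\alpha\beta}$, compute the values $f_j$ of $f$ at $x_k=\xi_j$.
2. On each line, find a nonzero pair $p,q$ of degrees less than $n$ with $p(\xi_j)=f_jq(\xi_j)$ for all $j$. Cancel their greatest common divisor.
3. Set $Q(z_1)=1$. Follow the paths from $z_1$ to each $y_\alpha$, and then the paths from each $y_\alpha$ to the other $z_\beta$. On entering a line, rescale its pair so that $q$ takes the value of $Q$ already known at the entry point.
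4. For $1\le k<d$, select nonsingular submatrices of maximal order in $[P(w_k^{\alpha\beta})]_{\alpha,\beta}$ and in $[Q(w_k^{\alpha\beta})]_{\alpha,\beta}$.
5. Apply (1) separately to $P$ and to $Q$.

**Theorem 5.1.** *Let $P,Q$ be nonzero coprime polynomials of degree less than $n$ in each variable, with compression ranks at most $m$. For all points and nodes outside a proper algebraic subset depending on $P$ and $Q$, Algorithm 1 is correct. It uses at most $(2n-1)dm^2$ values of $f=P/Q$ and $O(dm^2n^3+dnm^3)$ further operations.*

**Proof.** By Gauss's lemma, $P$ and $Q$ are coprime as polynomials in $x_k$ over the field of rational functions in the other variables. Hence $U_kP+V_kQ=R_k$ for some polynomials $U_k,V_k$ and a nonzero polynomial $R_k$ independent of $x_k$. We require that

* the nodes be distinct, and $Q$ be nonzero at all sampled points and all $w_k^{\alpha\beta}$;
* $R_k$ be nonzero on each line $\ell_k^{\alpha\beta}$;
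* the matrices in step 4 have the same ranks as the corresponding unfoldings of $P$ and $Q$.

Each condition holds on a nonempty Zariski-open set, and so they all hold together on such a set.

Restrict $P,Q$ to one of the lines. The polynomial $pQ-qP$ from step 2 has degree at most $2n-2$ and has $2n-1$ roots, so it is zero. The restrictions of $P$ and $Q$ are coprime by the second condition. After cancellation, $(p,q)$ is therefore a nonzero scalar multiple of the restricted pair $(P,Q)$.

Since $Q$ is nonzero at the junctions $w_k^{\alpha\beta}$, step 3 finds all these scalars for the normalization $Q(z_1)=1$. We then know $P$ and $Q$ on every line. These lines contain the data needed in (1), with prefixes of the $y_\alpha$ as rows and suffixes of the $z_\beta$ as columns.

By the third condition, the submatrices in step 4 have the required orders. Formula (1) holds for them by the case $\rho=1$ of (9), whose proof uses neither nestedness nor finiteness of the modes.

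There are $dm^2$ lines, each costing $2n-1$ values and $O(n^3)$ operations. The last two steps cost $O(dnm^3)$. □

As an example, take the Hilbert tensor with mode sizes at least 3. Here $P=1$ and $Q=x_1+\dots+x_d$, so the algorithm applies with $n=m=2$. Choose $y_\alpha=z_\alpha=(\alpha,\dots,\alpha)$ and the nodes $1,2,3$. The denominator is positive at all points used, and $R_k=1$. The matrix $[k\alpha+(d-k)\beta]$ has determinant $-k(d-k)\ne0$. All three conditions hold, and the tensor is recovered exactly from at most $12d$ of its entries.

## 6. Conclusions and future work

Exact interpolation on a small TT-cross does not require unfoldings of small rank. It is enough that each unfolding be an entrywise quotient of two matrices of small rank, with a denominator that has no zeros. Formula (9) covers all such tensors and contains the formula of [14] as its case $\rho=1$. For quotients of two trains, the number of entries can be brought within a logarithm of the ranks of the parameter count $dn(r^2+\rho^2)$.

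Several questions remain. For general arrays, our explicit formula has polynomial cost only for a fixed denominator rank, and the construction of Section 4 is of theoretical interest only. We do not know whether polynomial cost in both ranks is possible, or whether the logarithm in Theorem 4.1 is needed. Finally, the algorithms use exact rank decisions, and we have proved no bound for perturbed data. A counterpart for quotients of the estimates in [15–17] would be the natural next step.

## References

[1] A.C. Antoulas, I.V. Gosea, C. Poussot-Vassal, On the Loewner framework, the Kolmogorov superposition theorem, and the curse of dimensionality, SIAM Rev. 67 (2025).

[2] J. Ballani, L. Grasedyck, M. Kluge, Black box approximation of tensors in hierarchical Tucker format, Linear Algebra Appl. 438 (2013) 639–657.

[3] A. Beimel, F. Bergadano, N.H. Bshouty, E. Kushilevitz, S. Varricchio, Learning functions represented as multiplicity automata, J. ACM 47 (2000) 506–530.

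[4] S. Floyd, M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, Mach. Learn. 21 (1995) 269–304.

[5] R. Hartley, F. Schaffalitzky, Reconstruction from projections using Grassmann tensors, Int. J. Comput. Vis. 83 (2009) 274–293.

[6] S. Holtz, T. Rohwedder, R. Schneider, On manifolds of tensors of fixed TT-rank, Numer. Math. 120 (2012) 701–731.

[7] E. Kaltofen, B.M. Trager, Computing with polynomials given by black boxes for their evaluations: greatest common divisors, factorization, separation of numerators and denominators, J. Symbolic Comput. 9 (1990) 301–320.

[8] N. Kaplan, A. Shpilka, Y. Tal, PIT and reconstruction for sums of powers, arXiv:2611.07106, 2026.

[9] Y. Khoo, J. Lu, L. Ying, Efficient construction of tensor ring representations from sampling, arXiv:1711.00954, 2017.

[10] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Mach. Learn. 2 (1988) 285–318.

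[11] D. Marker, Model Theory: An Introduction, Springer, New York, 2002.

[12] Z. Nie, A.Y. Wang, Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry, J. Combin. Theory Ser. A 134 (2015) 196–220.

[13] G. Ongie, D. Pimentel-Alarcón, L. Balzano, R. Willett, R.D. Nowak, Tensor methods for nonlinear matrix completion, SIAM J. Math. Data Sci. 3 (2021) 253–279.

[14] I. Oseledets, E. Tyrtyshnikov, TT-cross approximation for multidimensional arrays, Linear Algebra Appl. 432 (2010) 70–88.

[15] A.I. Osinsky, Tensor trains approximation estimates in the Chebyshev norm, Zh. Vychisl. Mat. Mat. Fiz. 59 (2019) 211–216.

[16] Z. Qin, A. Lidiak, Z. Gong, G. Tang, M.B. Wakin, Z. Zhu, Error analysis of tensor-train cross approximation, Adv. Neural Inf. Process. Syst. 35 (2022).

[17] D.V. Savostyanov, Quasioptimality of maximum-volume cross interpolation of tensors, Linear Algebra Appl. 458 (2014) 217–244.
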